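# When Exactly Does a Transformer Run Out of Outputs?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the length at which a transformer can no longer generate arbitrary text from a soft prompt. Earlier bounds count the prompts that floating-point arithmetic can tell apart, and they have no matching lower bound. We show that the limit is geometric and, for random token embeddings, we locate it exactly. Formally, we prove that (i) even in exact arithmetic, the proportion of accessible sequences decays exponentially beyond a length linear in the prompt length, whenever the unembedding is generic and the vocabulary exceeds its dimension, (ii) with Gaussian embeddings and a large vocabulary, deep transformers with arbitrary bounded layer weights have a sharp accessibility threshold, at an information content of half the squared Gaussian width of their hidden states, and (iii) for wide random transformers, this threshold is given by an explicit Parisi formula. The lower bound in (ii) needs a non-degeneracy condition, which an arbitrarily small random layer enforces unless the hidden states coincide across positions.

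## 1 Introduction

A frozen language model can reproduce hundreds of arbitrary tokens from one optimized input vector, and it fails abruptly when the text gets longer (Kuratov et al., 2025). Meyer et al. (2026) explain this by counting: $m$ soft tokens of dimension $d$, radius $r_0$ and precision $\varepsilon$ take at most $(1+2r_0/\varepsilon)^{md}$ values. Their bounds exceed the measured thresholds by factors between 4 and 21, and they diverge as the precision improves. Lower bounds are left open there. Kuratov et al. likewise leave open which property of a model determines its capacity.

This paper identifies such a property and proves matching upper and lower bounds.

- **The limit does not come from precision.** With real-valued prompts and a generic unembedding, a transformer generates at most $C^{md}(d+1)^n$ of the $V^n$ sequences of length $n$, where $V$ is the vocabulary size.
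- **The threshold is a Gaussian width.** Let $K(\mathbf X,\mathbf X')$ be the mean inner product of the hidden states that two prompts produce on the same random context. Let $W$ be the expected maximum of a Gaussian process with covariance $K$. With Gaussian embeddings, the proportion of accessible sequences drops from $1-o(1)$ to $o(1)$ at
$$n^\star=\frac{W^2+o(md)}{2\ln V}.$$
This covers any fixed depth, any fixed $m$, full-dimensional prompts and arbitrary bounded layer weights. We also obtain the threshold for text sampled from the model itself.
- **The constant can be computed.** For wide random transformers, $W$ is the ground state energy of a spherical spin glass.

The main difficulty is that a single prompt must win all $n$ decoding steps, and these constraints are not convex in the prompt. We show that a prompt drawn at random to favor the *average* target logit raises *every* target logit by the same amount, to leading order. Section 3 defines the capacity, Section 4 proves the threshold, and Section 5 evaluates it.

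**Remark 1.1 (Scope of Our Results).** The first result applies to trained models as they are. The sharp threshold is asymptotic. It assumes untied Gaussian embeddings and a vocabulary that is superpolynomial but subexponential in $d$. Its proof uses the architecture only through Definition 2.5, so it is not specific to attention. We make no claim about unbounded prompt lengths.

### 1.1 Related Works

**Sequence Accessibility.** Kuratov et al. (2025) introduced the cramming task and observed that its limit is governed by cross-entropy. Tarasov et al. (2026) found that crammed vectors become attention sinks. The closest theory is that of Meyer et al. (2026), from whom we take the question and the notion of accessibility. Yu et al. (2026) study the limits of hard prompts. Hsu and Lai (2026) prove approximation theorems for prompted random transformers. Dooley et al. (2026) prove precision-free VC bounds that grow polynomially with the length. None of these works determines the accessibility threshold.

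**Storage Capacity.** For linear models, our question is that of perceptron capacity (Cover, 1965; Gardner, 1988). A large vocabulary plays the role of a large margin, a regime studied on the hypercube by Li et al. (2025). Gaussian width also governs phase transitions in random convex programs (Gordon, 1988; Amelunxen et al., 2014). Here the constraints pass through a deep network and are coupled by the context.

**Spin Glasses and Wide Networks.** We borrow the cavity method (Talagrand, 2011) and the planting technique (Achlioptas and Coja-Oghlan, 2008). The ground state formula is due to Chen and Sen (2017) and Jagannath and Tobasco (2017). Kernel limits of wide attention networks are known (Yang, 2019; Hron et al., 2020). Theorem 4.1 exploits the softmax bottleneck (Yang et al., 2018).

### 1.2 Notations

The vocabulary $\mathcal V$ has size $V$, and $\tau=\sqrt{2\ln V}$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random vector. Limits are taken as $d\to\infty$, and "whp" means with probability tending to one. The constant $C$ may change from line to line.

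We use the following standard facts (Vershynin, 2018).

- A subset of the unit ball of $\mathbb R^D$ has a $\delta$-net of size at most $(3/\delta)^D$, for $\delta\le1$.
- A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$. It deviates from its mean by $u$ with probability at most $2e^{-u^2/2\Lambda^2}$.
- If one centered Gaussian process has smaller $L^2$ increments than another, it has a smaller expected maximum (Sudakov–Fernique).

## 2 The Transformer Architecture

### 2.1 Hidden States and Outputs

**Definition 2.1 (Model).** Each token $v$ has an embedding $\mathbf e_v\in\mathbb R^d$ and an unembedding vector $\mathbf f_v\in\mathbb R^{d+1}$. Prompts $\mathbf X$ range over a compact subset $T$ of the unit ball of $\mathbb R^D$. The model reads $\mathbf X$, then the embeddings of a fixed preamble of $p\le d$ distinct tokens, then those of $t_1,\dots,t_{i-1}$. From these it computes a unit vector $\mathbf h_i(\mathbf X)\in\mathbb R^{d+1}$. The logit of $v$ at step $i$ is $\langle\mathbf f_v,\mathbf h_i(\mathbf X)\rangle$.

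For a transformer with $m$ soft tokens of norm at most $r_0$, we take $D=md$ and $\mathbf X=[\mathbf x_1,\dots,\mathbf x_m]/(r_0\sqrt m)$. If $\mathbf z$ is the output of the last layer, then $\mathbf h_i=(\mathbf z,a)/\|(\mathbf z,a)\|$ for a fixed $a>0$. The last coordinate of $\mathbf f_v$ is thus an output bias. The normalization does not affect greedy decoding.

**Definition 2.2 (Margin).** The margin of $\mathbf t\in\mathcal V^n$ is
$$M(\mathbf t)=\frac1\tau\max_{\mathbf X\in T}\ \min_{i\le n}\ \min_{v\ne t_i}\ \langle\mathbf f_{t_i}-\mathbf f_v,\mathbf h_i(\mathbf X)\rangle .$$
The sequence is *accessible* if some prompt generates it under greedy decoding. This holds if $M(\mathbf t)>0$ and fails if $M(\mathbf t)<0$.

### 2.2 Mixed-Attention Transformers

The sharp threshold applies to the following architecture. Let $\mathrm{Norm}(\mathbf z)=\mathbf z/\sqrt{\|\mathbf z\|^2+a^2}$.

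**Definition 2.3 (Mixed-Attention Transformer).** At position $i$, each sublayer computes $\mathbf y_i=\sqrt d\,\mathbf A\,\mathrm{Norm}(\mathbf z_i)$ and cuts it into $O(d)$ blocks of fixed size. It produces one output per block and concatenates them into $\mathbf o_i$. It then sets $\mathbf z_i\leftarrow\mathbf z_i+d^{-1/2}\mathbf B\mathbf o_i$. There are three kinds of sublayers.

- An *MLP* applies a fixed Lipschitz activation to each coordinate.
- In a *window layer*, each block is an attention head. Its three parts pass through $\mathrm{Norm}$ to give a query, a key and a value. A token attends by softmax to the soft tokens and to the last $\ell$ tokens, itself included. The scores are $\langle\mathbf q_i,\mathbf O\mathbf k_j\rangle$. The fixed matrix $\mathbf O$ may depend on the offset $i-j$, as in rotary encodings, or on the soft token.
- A *global layer* is the same, except that a token attends to the whole past, with a single matrix $\mathbf O$.

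Soft tokens attend causally to each other. The weights are arbitrary, subject to $\|\mathbf A\|,\|\mathbf B\|\le\Lambda_0$. The depth, the block sizes, $m$, $\ell$, $r_0$ and $\Lambda_0$ do not depend on $d$.

**Assumption 2.4 (Random Embeddings).** The vectors $\mathbf e_v\sim N(0,\mathbf I_d/d)$ and $\mathbf f_v\sim N(0,\mathbf I_{d+1})$ are independent of each other and of the layer weights. Moreover, $\ln(dD)=o(\ln V)$ and $\ln V=o(\min(d,D))$.

For a text of distinct tokens, we index embeddings by position. Thus $\mathbf e_j$ belongs to $t_j$, and $\mathbf e_{1-p},\dots,\mathbf e_0$ belong to the preamble. We extend these to an i.i.d. sequence $(\mathbf e_j)_{j\in\mathbb Z}$.

**Definition 2.5 (Local Model).** A model is *local* if there are constants $R,\Lambda$ and a deterministic $\Lambda$-Lipschitz map $\Phi$ from $T\times(\mathbb R^d)^R$ to the unit sphere such that:

1. each $\mathbf h_i$ is $\Lambda$-Lipschitz in $\mathbf X$;
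2. with $\phi_i(\mathbf X)=\Phi(\mathbf X;\mathbf e_{i-R},\dots,\mathbf e_{i-1})$, we have $\sup_{i\ge1}\sup_{\mathbf X}\|\mathbf h_i(\mathbf X)-\phi_i(\mathbf X)\|\to0$ in probability.

**Proposition 2.6.** *Every mixed-attention transformer is local if $p\to\infty$, however slowly.*

The proof is in Appendix A.

## 3 Representing the Prompt Space

### 3.1 The Capacity of a Model

For a local model and $r\in\mathbb Z$, set
$$K_r(\mathbf X,\mathbf X')=\mathbb E\langle\phi_r(\mathbf X),\phi_0(\mathbf X')\rangle,\qquad K=K_0 .$$
Given a Lipschitz map $\psi$ from a compact set $S\subseteq T$ to a Hilbert space, let $G_\psi$ be the centered Gaussian process with covariance $\langle\psi(\mathbf X),\psi(\mathbf X')\rangle$. Its *Gaussian width* is $w(\psi;S)=\mathbb E\max_SG_\psi$. We view $\phi_0$ as a map into $L^2$, so that $G=G_{\phi_0}$ has covariance $K$.

**Definition 3.1 (Capacity).** Fix a reference prompt $\mathbf X_0\in T$ and $\rho\in[0,1)$. Define
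$$W_\rho=\mathbb E\max_{\mathbf X\in T}\frac{G(\mathbf X)}{1-\rho K(\mathbf X,\mathbf X_0)},\qquad \mathrm{Cap}_\rho=\frac{1-\rho^2}{2}\,W_\rho^2 .$$

The parameter $\rho$ will measure how predictable the text is. Uniformly random text has $\rho=0$, and then $\mathrm{Cap}_0=\frac12(\mathbb E\max G)^2$.

**Lemma 3.2.** *Let $\psi,\psi'$ be $\Lambda$-Lipschitz on $S$, and let $\delta,\eta\in(0,1]$.*

*(a) $w(\psi;S)\le\Lambda\sqrt D$.*

*(b) If $S'\subseteq S$ is $\delta$-dense, then $w(\psi;S)\le w(\psi;S')+C\Lambda\delta\sqrt{D\ln(3/\delta)}$.*

*(c) If all squared increments of $\psi$ exceed those of $\psi'$ by at most $\eta$, then $w(\psi;S)\le w(\psi';S)+C(1+\Lambda)\sqrt{\eta D\ln(3/\eta)}$.*

*Proof.* For (a), compare with the linear map $\Lambda\mathbf X$.

For (b), take a $\delta$-net of $S'$. On the ball of radius $2\delta$ around a net point, the largest increment of $G_\psi$ from the center has mean at most $2\Lambda\delta\sqrt D$. It has Gaussian concentration at scale $2\Lambda\delta$. Now take the maximum over the net.

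For (c), use (b) to pass to a $\sqrt\eta$-net. At each net point, add an independent $N(0,\eta/2)$ variable to $G_{\psi'}$, and apply Sudakov–Fernique. ∎

In particular, $\mathrm{Cap}_\rho=O(D)$.

### 3.2 Dependence on the Context

A model that ignores its context outputs only constant sequences, whatever its capacity. A lower bound must therefore require that a change of prompt moves different positions differently.

**Definition 3.3 (Contextual Model).** Write $\Delta_i=\phi_i(\mathbf X')-\phi_i(\mathbf X)$. A local model is *contextual* if, for some constant $c\in(0,1]$,
$$\|\Delta_r-\Delta_0\|_2^2\ \ge\ 2c\,\|\Delta_0\|_2^2-o(1)\tag{1}$$
uniformly over $r\neq0$ and $\mathbf X,\mathbf X'\in T$.

Every local model satisfies (1) with $c=0$. The next result, proved in Appendix B, shows that $c>0$ is generic.

**Proposition 3.4.** *Consider a local model with $D=o(d^2)$. Suppose that $K_r(\mathbf X,\mathbf X)\le1-c_1$ for a constant $c_1>0$, all $r\ne0$ and all $\mathbf X$. Let $d'=d+1$, and let $\mathbf A\in\mathbb R^{4d'\times d'}$ and $\mathbf B\in\mathbb R^{d'\times4d'}$ have i.i.d. $N(0,1/d')$ entries. Put $F(\mathbf h)=d'^{-1/2}\,\mathrm{softplus}(\sqrt{d'}\mathbf A\mathbf h)$.*

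*For every small enough fixed $\alpha>0$, replacing $\mathbf h$ by the normalization of $\mathbf h+\alpha\mathbf BF(\mathbf h)$ gives a contextual model, whp over $\mathbf A,\mathbf B$. The change in $\mathrm{Cap}_\rho/D$ tends to zero with $\alpha$.*

## 4 The Threshold for Accessible Sequences

### 4.1 Exact Arithmetic

We first remove the precision assumption from the bound of Meyer et al. (2026). This subsection uses neither Definition 2.3 nor any randomness.

Fix any softmax transformer with Lipschitz normalizations and activations, and with bounded or rotary positional encodings. Then $\mathbf h_i$ is $\Lambda$-Lipschitz in the soft tokens for the norm $\max_j\|\mathbf x_j\|$, with $\Lambda$ independent of $m$, $i$ and the text. Indeed, all states are bounded, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ at every length.

**Theorem 4.1.** *Suppose that any $d+2$ of the vectors $\mathbf f_v$ are affinely independent, as holds for almost every unembedding. Then there is $\eta>0$ such that, for all $m$ and $n$, at most*
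$$(1+4r_0\Lambda/\eta)^{md}\,(d+1)^n$$
*sequences of length $n$ are accessible with $m$ real-valued soft tokens of norm at most $r_0$.*

*Proof.* If $d+2$ tokens tied at a unit vector $\mathbf h$, their unembedding vectors would lie in a hyperplane. So at most $d+1$ tokens maximize the logit at $\mathbf h$, and no other token is a maximizer near $\mathbf h$. By the Lebesgue number lemma, there is $\eta>0$ such that at most $d+1$ tokens are maximizers on any subset of the sphere of diameter at most $\eta$.

Cover the prompts by $(1+4r_0\Lambda/\eta)^{md}$ sets of diameter at most $\eta/\Lambda$. Within one set, each prefix has at most $d+1$ continuations. ∎

When $V>d+1$, the accessible proportion therefore decays at least as fast as $((d+1)/V)^n$ beyond a length linear in $m$.

### 4.2 The Sharp Threshold

A *$\rho$-text* is sampled from the model with prompt $\mathbf X_0$, where the next token is $v$ with probability proportional to $\exp(\rho\tau\langle\mathbf f_v,\mathbf h_i(\mathbf X_0)\rangle)$. A $0$-text is uniform on $\mathcal V^n$. At the lengths of interest, Lemma 4.5 shows that the cross-entropy of a $\rho$-text is $(1+o(1))H$, where
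$$H=(1-\rho^2)\,n\ln V .$$

**Theorem 4.2.** *Consider a local model under Assumption 2.4. Fix $\rho\in[0,1)$ and $\varepsilon>0$, and let $\mathbf t$ be a $\rho$-text of length $n$. There is a constant $\gamma>0$ such that the following hold whp.*

*(a) If $H\ge\mathrm{Cap}_\rho+\varepsilon D$, then $M(\mathbf t)\le-\gamma$.*

*(b) Suppose that the model is contextual. If $\rho>0$, suppose also that*
$$K_r(\mathbf X,\mathbf X_0)\le K(\mathbf X,\mathbf X_0)+o(1)\quad\text{uniformly in }r\text{ and }\mathbf X.\tag{2}$$
*If $H\le\mathrm{Cap}_\rho-\varepsilon D$, then $M(\mathbf t)\ge\gamma$.*

*(c) If $\rho=0$ and $H\le\mathrm{Cap}_0-\varepsilon D$, then $M(\mathbf t)\ge-o(1)$, with no further assumption.*

**Corollary 4.3.** *For a contextual model under Assumption 2.4, the proportion of accessible sequences of length $n$ tends in probability to $1$ if $n\ln V\le\mathrm{Cap}_0-\varepsilon D$, and to $0$ if $n\ln V\ge\mathrm{Cap}_0+\varepsilon D$.*

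*Proof.* Take $\rho=0$ and apply Markov's inequality. ∎

**Remark 4.4 (The Role of Precision).** Round the coordinates of the soft prompt $\mathbf X$ toward zero to multiples of $\delta/\sqrt D$. The result is a $\delta$-dense set of at most $(C/\delta)^D$ prompts, to which Theorem 4.2 also applies. By Lemma 3.2(b), the loss of capacity is $O(\delta\sqrt{\ln(3/\delta)})D$. A constant number of bits per coordinate thus gives nearly the capacity of real-valued prompts.

### 4.3 Proof of the Sharp Threshold

Extending a text cannot increase its margin. In (a) we may therefore take the smallest admissible $n$. In (b) and (c) we may take the largest $n$ with $H\le\mathrm{Cap}_\rho-\varepsilon D/2$. In all cases,
$$n\tau^2=\Theta(D),\qquad n\to\infty,\qquad\ln n=o(\tau^2),\qquad\tau^2=o(d).\tag{3}$$
We assume (3) from now on, and we write $\theta=\rho\tau$.

In the *planted model*, $\mathbf t$ is uniform among sequences of distinct tokens outside the preamble. All vectors are drawn as in Assumption 2.4, except that
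$$\mathbf f_{t_j}=\mathbf g_j+\theta\,\mathbf h_j(\mathbf X_0)$$
with independent standard Gaussian vectors $\mathbf g_j$.

**Lemma 4.5 (Planting).** *The joint law of the embeddings, the unembedding and a $\rho$-text is within $o(1)$ of the planted model in total variation. The text has cross-entropy $(1+o(1))H$ whp.*

*Proof.* Let $Z_i=\sum_v\exp(\theta\langle\mathbf f_v,\mathbf h_i(\mathbf X_0)\rangle)$. There are $(1-o(1))V^n$ planted texts. On these, the density of the true law with respect to the planted law is
$$(1-o(1))\prod_{i\le n}\frac{Ve^{\theta^2/2}}{Z_i}.$$
It suffices to show that this tends to one in planted probability.

Fix $\kappa\in(0,1]$ with $\rho^2(1+\kappa)<1$. Given the embeddings and $\mathbf t$, the terms of $e^{-\theta^2/2}Z_i$ with $v\notin\mathbf t$ are i.i.d. They have mean one and $(1+\kappa)$-th moment $V^{\rho^2\kappa(1+\kappa)}$. Independent centered variables satisfy $\mathbb E|\sum Y_v|^{1+\kappa}\le2\sum\mathbb E|Y_v|^{1+\kappa}$ (von Bahr and Esseen, 1965). So the average of these terms is within $V^{-\Omega(1)}$ of one, except with probability $V^{-\Omega(1)}$.

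Whp, all $|\langle\mathbf g_j,\mathbf h_i(\mathbf X_0)\rangle|$ are $o(\tau)$. The terms with $v\in\mathbf t$ then contribute at most $nV^{\rho^2-1+o(1)}$ to $Z_i/(Ve^{\theta^2/2})$. Since $n=V^{o(1)}$, the product tends to one.

Finally, the cross-entropy is
$$\sum_i\big(\ln Z_i-\theta\langle\mathbf f_{t_i},\mathbf h_i(\mathbf X_0)\rangle\big)=n\big(\ln V-\theta^2/2+o(\tau^2)\big).\qquad∎$$

We now work in the planted model and condition on $\mathbf t$. Let $S\subseteq T$ be deterministic, compact and nonempty. Let $c\ge0$ satisfy (1). Define
$$\omega=\frac{w(\phi_0;S)}{\tau\sqrt n},\qquad L_r(\mathbf X)=\frac1n\sum_{j=1}^n\langle\mathbf g_j,\phi_{j+r}(\mathbf X)\rangle .$$
For $\rho=0$, $L_0$ approximates the average logit of the correct token. Likewise, $L_r$ approximates the average logit of a token $r$ steps away from its proper place.

**Lemma 4.6 (Averages).** *Whp, $\max_SL_0=(\omega+o(1))\tau$, and*
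$$\max_{0<|r|<n}\ \max_S\ \tfrac12(L_0+L_r)\le\big((1-c/4)\,\omega+o(1)\big)\tau .$$
*Moreover, uniformly over $\mathbf X\in S$,*
$$\frac1n\sum_i\langle\mathbf f_{t_i},\mathbf h_i(\mathbf X)\rangle\le\big(\omega+\rho K(\mathbf X,\mathbf X_0)+o(1)\big)\tau.\tag{4}$$

*Proof.* Let $\psi_r=n^{-1/2}(\phi_{1+r},\dots,\phi_{n+r})$. The variable $\langle\psi_r(\mathbf X),\psi_s(\mathbf X')\rangle$ has mean $K_{r-s}(\mathbf X,\mathbf X')$ and is $2\Lambda\sqrt{R/n}$-Lipschitz in the embeddings. It deviates by a fixed $\eta$ with probability $e^{-\Omega(nd)}$, and $nd/D\to\infty$ by (3). A union bound over a net gives, whp,
$$\langle\psi_r(\mathbf X),\psi_s(\mathbf X')\rangle=K_{r-s}(\mathbf X,\mathbf X')+o(1)\tag{5}$$
uniformly over $\mathbf X,\mathbf X'\in T$ and $|r|,|s|<n$.

Condition on such embeddings. Lemma 3.2(c) gives $w(\psi_0;S)=w(\phi_0;S)+o(\sqrt D)$. By (1), (5) and the parallelogram law, the squared increments of $(\psi_0+\psi_r)/2$ are at most $(1-c/2)\|\Delta_0\|_2^2+o(1)$. Its width is therefore at most $(1-c/4)\,w(\phi_0;S)+o(\sqrt D)$.

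Now $L_r=n^{-1/2}\langle\mathbf g,\psi_r\rangle$, where $\mathbf g=(\mathbf g_j)_j$. Each maximum is $n^{-1/2}$-Lipschitz in $\mathbf g$. So whp all of them are within $o(\tau)$ of their means, which proves the first two claims.

The map $n^{-1/2}(\mathbf h_1,\dots,\mathbf h_n)$ is $\Lambda$-Lipschitz and uniformly $o(1)$-close to $\psi_0$. The same argument bounds the Gaussian part of (4), and (5) handles the planted part. ∎

The next proposition is the core of the proof. It passes from averages to all positions at once.

**Proposition 4.7 (Balancing).** *For every fixed $\varepsilon_1\in(0,1)$ there is a random prompt $\mathbf X^*\in S$, chosen without looking at the $\mathbf f_v$ with $v\notin\mathbf t$, such that whp, for all $i,j\le n$:*

1. *$\langle\mathbf g_i,\mathbf h_i(\mathbf X^*)\rangle\ge(\omega-\varepsilon_1)\tau$;*
2. *$\langle\mathbf g_j,\mathbf h_i(\mathbf X^*)\rangle\le((1-c/2)\omega+\varepsilon_1)\tau$ if $j\ne i$;*
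3. *$|\langle\mathbf h_i(\mathbf X^*),\mathbf h_j(\mathbf X_0)\rangle-K_{i-j}(\mathbf X^*,\mathbf X_0)|\le\varepsilon_1$.*

*Proof.* **Step 1: Choice of the Prompt.** Let $\varepsilon_2=\varepsilon_1/6$. By Lemmas 3.2(b) and 4.6, there is a deterministic net $N\subseteq S$ with $\ln|N|=O(D)$ such that $\max_NL_0\ge(\omega-2\varepsilon_2)\tau$ whp. Draw $\mathbf X^*$ and $\mathbf X^{**}$ independently from
$$\pi(\mathbf X)\propto\exp\Big(\beta\sum_{j=1}^n\langle\mathbf g_j,\phi_j(\mathbf X)\rangle\Big),\qquad\mathbf X\in N,\qquad\beta=\beta_0\tau .$$
The points where $L_0<\max_NL_0-\varepsilon_2\tau$ have total mass at most $|N|e^{-\beta_0\varepsilon_2n\tau^2}$. By (3), this is $o(1)$ for a large constant $\beta_0\ge1$. With Lemma 4.6 we obtain, whp,
$$L_0(\mathbf X^*)\ge(\omega-3\varepsilon_2)\tau,\qquad L_r(\mathbf X^*)\le\big((1-c/2)\omega+4\varepsilon_2\big)\tau\quad(0<|r|<n).\tag{6}$$

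**Step 2: The Prompt Does Not Adapt to Single Positions.** We claim that for fixed $\eta>0$, all $i,j\in\mathbb Z$ and $\mathbf Y\in\{\mathbf X^*,\mathbf X^{**},\mathbf X_0\}$,
$$\Pr\big[\,|\langle\phi_i(\mathbf X^*),\phi_j(\mathbf Y)\rangle-K_{i-j}(\mathbf X^*,\mathbf Y)|>\eta\,\big]\le e^{-\Omega(d)}.\tag{7}$$
For deterministic prompts, this bad event has probability at most $2e^{-\eta^2d/8\Lambda^2}$, by concentration.

Let $J$ be the set of $l\in\{1,\dots,n\}$ at distance less than $R$ from $i$ or $j$. Then $|J|\le4R$. Let $\pi_0$ be the measure $\pi$ with the terms $l\in J$ removed, and let $U=\beta\sum_{l\in J}\langle\mathbf g_l,\phi_l\rangle$. By Jensen's inequality,
$$\pi(\mathbf X)=\frac{\pi_0(\mathbf X)e^{U(\mathbf X)}}{\sum_{\mathbf X'}\pi_0(\mathbf X')e^{U(\mathbf X')}}\le\pi_0(\mathbf X)\sum_{\mathbf X'}\pi_0(\mathbf X')\,e^{U(\mathbf X)-U(\mathbf X')}.$$
Draw $\mathbf X_1,\dots,\mathbf X_4$ independently from $\pi_0$. The probability in (7) is then at most
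$$\mathbb E\Big[\mathbf 1_{\mathrm{bad}}(\mathbf X_1,\mathbf X_2)\,e^{U(\mathbf X_1)+U(\mathbf X_2)-U(\mathbf X_3)-U(\mathbf X_4)}\Big].$$
Neither $\pi_0$ nor the indicator involves the $\mathbf g_l$ with $l\in J$. Integrating these out gives a factor of at most $e^{8\beta^2|J|}$, which is $e^{o(d)}$ by (3). Next, $\pi_0$ is independent of the embeddings used by $\phi_i$ and $\phi_j$. The bound for deterministic prompts therefore applies to the indicator, and (7) follows.

**Step 3: A Shift Inequality.** Let $\mathbf u_j(\mathbf X)$ be vectors that depend only on $\mathbf X$ and the embeddings. We claim that, conditionally on the embeddings,
$$\mathbb E\,e^{\sum_j\langle\mathbf g_j,\mathbf u_j(\mathbf X^*)\rangle}\le\mathbb E\exp\Big(\tfrac12\sum_j\|\mathbf u_j(\mathbf X^*)\|^2+\beta\sum_j\langle\mathbf u_j(\mathbf X^*),\phi_j(\mathbf X^*)-\phi_j(\mathbf X^{**})\rangle\Big).\tag{8}$$
Fix $\mathbf X$, put $\mathbf u=(\mathbf u_j(\mathbf X))_j$, and write $\pi_{\mathbf g}$ for $\pi$. Translating the Gaussian measure gives
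$$\mathbb E\big[\pi_{\mathbf g}(\mathbf X)e^{\langle\mathbf g,\mathbf u\rangle}\big]=e^{\|\mathbf u\|^2/2}\,\mathbb E\,\pi_{\mathbf g+\mathbf u}(\mathbf X).$$
As in Step 2, Jensen's inequality gives
$$\pi_{\mathbf g+\mathbf u}(\mathbf X)\le\pi_{\mathbf g}(\mathbf X)\sum_{\mathbf X'}\pi_{\mathbf g}(\mathbf X')\,e^{\beta\sum_j\langle\mathbf u_j(\mathbf X),\phi_j(\mathbf X)-\phi_j(\mathbf X')\rangle}.$$
Summing over $\mathbf X$ proves (8).

**Step 4: All Positions Gain Equally.** Set $s=\varepsilon_2\tau/4$ and $\eta=s/(4\beta)$, so that $\eta<1$ is a constant. Write $Y_{j,r}=\langle\mathbf g_j,\phi_{j+r}(\mathbf X^*)\rangle$. For $j\neq l$, apply (8) with $\mathbf u_j=s\phi_{j+r}$, $\mathbf u_l=-s\phi_{l+r}$, and all other shifts zero.

The last sum in (8) is $s$ times a signed sum of four inner products. Their kernel values cancel, because $j$ and $l$ use the same offset $r$. By (7), this signed sum is at most $4\eta$ except with probability $e^{-\Omega(d)}$. It is always at most $4$. Hence
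$$\mathbb E\,e^{s(Y_{j,r}-Y_{l,r})}\le e^{2s^2}+e^{s^2+4\beta s-\Omega(d)}\le2e^{2s^2}.$$
Markov's inequality gives
$$\Pr[Y_{j,r}-Y_{l,r}>\varepsilon_2\tau]\le2e^{-2s^2}=2V^{-\varepsilon_2^2/4}.$$
There are $V^{o(1)}$ triples $(j,l,r)$ with $|r|<n$. So whp every $Y_{j,r}$ is within $\varepsilon_2\tau$ of its average over $j$, which is $L_r(\mathbf X^*)$.

**Step 5: Conclusion.** Whp the embeddings satisfy $\|\mathbf h_i-\phi_i\|\le\eta$ everywhere. On this event, apply (8) with the single shift $\mathbf u_j=\pm s(\mathbf h_i-\phi_i)$. The right side is at most $e^{s^2}$. The same union bound shows that replacing $\phi_i$ by $\mathbf h_i$ costs at most $\varepsilon_2\tau$. Thus whp
$$|\langle\mathbf g_j,\mathbf h_i(\mathbf X^*)\rangle-L_{i-j}(\mathbf X^*)|\le2\varepsilon_2\tau\quad\text{for all }i,j\le n.$$
Claims 1 and 2 now follow from (6). Claim 3 follows from (7) and locality. ∎

*Proof of Theorem 4.2.* Since $W_\rho^2/(n\tau^2)=\mathrm{Cap}_\rho/H$, there is a constant $\gamma_0>0$ such that $W_\rho/(\tau\sqrt n)$ is at most $1-2\gamma_0$ in case (a), and at least $1+2\gamma_0$ otherwise.

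Cover $T$ by the nonempty shells $S_\kappa=\{\mathbf X:\kappa\le K(\mathbf X,\mathbf X_0)\le\kappa+\delta\}$, where $\kappa$ runs over a grid of $[-1,1]$ of step $\delta$. Let $\omega_\kappa$ be the value of $\omega$ for $S_\kappa$. By concentration, the width of a union of $O(1)$ sets exceeds the largest of their widths by $O(1)$. On $S_\kappa$, Lemma 3.2(c) lets us replace the denominator in Definition 3.1 by $1-\rho\kappa$. So for a small constant $\delta\le(1-\rho)\gamma_0/2$,
$$\Big|\frac{W_\rho}{\tau\sqrt n}-\max_\kappa\frac{\omega_\kappa}{1-\rho\kappa}\Big|\le\gamma_0 .\tag{9}$$

(a) By (9), every shell has $\omega_\kappa+\rho\kappa\le1-(1-\rho)\gamma_0$. By (4), every prompt then has a step at which the correct logit is at most $(1-(1-\rho)\gamma_0/2+o(1))\tau$.

It remains to find a competitor. Fix $\eta\in(0,1)$ and a unit vector $\mathbf h$. Each $v\notin\mathbf t$ has $\langle\mathbf f_v,\mathbf h\rangle\ge(1-\eta)\tau$ with probability at least $V^{\eta-1}$, for large $V$. So all of them fail with probability at most $e^{-V^\eta/2}$. Whp these vectors all have norm at most $2\sqrt d$. The sphere has a $1/(2\sqrt d)$-net of size $(1+4\sqrt d)^{d+1}=e^{o(V^\eta)}$. Hence whp every unit vector gives some $v\notin\mathbf t$ a logit of at least $(1-\eta)\tau-1$. Taking $\eta$ small proves (a).

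(b) and (c). By (9), some shell has $\omega+\rho\kappa\ge1+(1-\rho)\gamma_0$, and hence $\omega\ge1-\rho$. Take $\mathbf X^*$ from Proposition 4.7 for this shell, and let $K^*=K(\mathbf X^*,\mathbf X_0)\ge\kappa$. Whp, at every step:

- the correct token has logit at least $(\omega+\rho K^*-2\varepsilon_1)\tau$;
- the other tokens of $\mathbf t$ have logits at most $((1-c/2)\omega+\rho K^*+3\varepsilon_1)\tau$, where we use (2) if $\rho>0$;
- the remaining tokens have logits at most $(1+o(1))\tau$, since these are at most $nV=V^{1+o(1)}$ standard Gaussian variables.

Therefore
$$M(\mathbf t)\ge(1-\rho)\min(\gamma_0,c/2)-5\varepsilon_1 .$$
As $\varepsilon_1$ is arbitrary, $c>0$ gives (b) and $c=0$ gives (c). ∎

**Remark 4.8 (Attention Sinks).** If all attention layers are global, the map $\Phi$ of Appendix A does not depend on the prompt, so $\mathrm{Cap}_\rho=0$. In this architecture, capacity proportional to $D$ requires the prompt to keep a fixed share of attention. This is consistent with the sinks observed by Tarasov et al. (2026).

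## 5 Random Transformers

We now compute the capacity from the architecture alone. Consider a mixed-attention transformer with $m=1$, $p\to\infty$ and no global layers. Its first sublayer is a window layer whose matrix $\mathbf O$ at offset zero is nonzero. In each sublayer, the number of blocks divided by $d$ has a positive limit, and $\mathbf A,\mathbf B$ have i.i.d. $N(0,1/d)$ entries. The soft token ranges over the unit sphere of a fixed subspace of dimension $D=o(d)$.

For a power series $\xi$ with nonnegative coefficients and $\xi'(1)<\infty$, define
$$\mathcal P(\xi)=\inf_u\ \frac12\Big(\xi'(0)\,u(0)+\int_0^1\Big(\xi''(s)\,u(s)+\frac1{u(s)}\Big)\,\mathrm ds\Big).$$
The infimum is over continuous, positive, concave, nonincreasing functions on $[0,1]$. Also put $\xi^{(q)}(s)=\xi(q^2+(1-q^2)s)$.

**Theorem 5.1.** *Under Assumption 2.4, there is a nonconstant series $\xi$ as above, depending only on the architecture, such that $K(\mathbf x,\mathbf x')=\xi(\langle\mathbf x,\mathbf x'\rangle)+o(1)$ uniformly, whp. Let*
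$$\Gamma(\rho)=\frac{1-\rho^2}{2}\ \sup_{0\le q\le1}\Big(\frac{\mathcal P(\xi^{(q)})}{1-\rho\,\xi(q)}\Big)^2 .$$
*For fixed $\rho\in[0,1)$ and $\varepsilon>0$, a $\rho$-text is accessible whp if $H\le(\Gamma(\rho)-\varepsilon)D$, and inaccessible whp if $H\ge(\Gamma(\rho)+\varepsilon)D$. Moreover,*
$$\Gamma(0)=\tfrac12\mathcal P(\xi)^2,\qquad\lim_{\rho\to1}\Gamma(\rho)=\tfrac12 .$$

The proof is in Appendix C. It computes $\xi$ layer by layer and verifies conditions (1) and (2), so neither is assumed here. The capacity for random text depends on the architecture. For highly predictable text, that dependence disappears.

**Remark 5.2 (Comparison with Measurements).** For the kernels $\xi(q)=q,\ q^2,\ q^3$, the formula gives $\Gamma(0)=0.5$, $1$ and about $1.37$ nats per dimension. For the seven models in Tables 1 and 2 of Meyer et al. (2026), the basic packing bound is between $10.0$ and $13.4$ nats per dimension. Their measured values of $n^\star\ln V/(md)$ lie between $0.62$ and $1.52$. This comparison is only indicative, since those experiments use trained embeddings and natural text.

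## 6 Conclusion

Transformers run out of outputs even in exact arithmetic. With random embeddings and a large vocabulary, they do so at a sharp threshold, which is half the squared Gaussian width of their hidden states. To leading order, this width depends on the layers only through one kernel, and a constant number of bits per coordinate nearly attains it. For wide random transformers, it is given by an explicit variational formula.

## 7 Future Work

The main open problem is to treat trained embeddings and vocabularies of size comparable to $d$. A second question is algorithmic. Our prompt is drawn from a low-temperature Gibbs measure, which may be hard to sample. Gradient-based cramming may therefore stop short of the true threshold.

## A Mixed-Attention Transformers Are Local

*Proof of Proposition 2.6.* **Step 1: Lipschitz Bound.** Queries, keys and values have norm at most one. So each attention weight is at most $C$ divided by the number of visible positions. A head's output therefore changes by at most $C$ times the change of its query, plus $C$ times the average change of its keys and values. Minkowski's inequality over the heads gives, for two inputs $\mathbf z,\bar{\mathbf z}$ to any sublayer,
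$$\|\mathbf z_i^{\rm new}-\bar{\mathbf z}_i^{\rm new}\|\le C\|\mathbf z_i-\bar{\mathbf z}_i\|+C\operatorname*{avg}_{j\text{ visible}}\|\mathbf z_j-\bar{\mathbf z}_j\|.\tag{10}$$
The constant does not depend on $d$ or $i$. This proves the first condition of Definition 2.5. Note also that every sublayer adds a vector of norm $O(1)$.

**Step 2: Induction.** In this appendix, number the ordinary tokens from $1$, preamble included. Put $\epsilon_i=\sqrt{\ln(i+1)/i}$. We show by induction on depth that whp, for all $i$ and $\mathbf X$, the state $\mathbf z_i$ is within $C\epsilon_i$ of $\bar{\mathbf z}_i$. Here $\bar{\mathbf z}_i$ is an $O(1)$-Lipschitz function, the same for all $i$, of $\mathbf X$ and the last $O(1)$ embeddings. Since $\epsilon_p\to0$, this proves the proposition.

At the input, take $\bar{\mathbf z}_i=\mathbf e_i$. For an MLP or a window layer, apply the sublayer to $(\bar{\mathbf z}_j)_{j\in\mathbb Z}$ and the true soft-token states, and use (10). Positions $i<\ell$ incur an error $O(1)=O(\epsilon_i)$.

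**Step 3: Global Layers.** The average of $\epsilon_1,\dots,\epsilon_i$ is at most $2\epsilon_i$. So replacing $\mathbf z$ by $\bar{\mathbf z}$ costs $O(\epsilon_i)$. Dropping the soft tokens costs $O(1/i)$. The output of head $b$ at query $\mathbf q$ is then the ratio of the two components of
$$\mu_i^b(\mathbf q)=\frac1i\sum_{j\le i}e^{\langle\mathbf q,\mathbf O\mathbf k_j^b\rangle}(\mathbf v_j^b,1).$$
Define the new $\bar{\mathbf z}_i$ by replacing the function $\mu_i^b$ with its expectation. That expectation does not depend on $i$, and the resulting map is $O(1)$-Lipschitz as in (10). Denominators are bounded below, so the replacement costs at most $CE_i(\mathbf X)$, where
$$E_i(\mathbf X)^2=\frac1d\sum_b\sup_{\|\mathbf q\|\le1}\|\mu_i^b(\mathbf q)-\mathbb E\mu_i^b(\mathbf q)\|^2 .$$
The terms of $\mu_i^b$ are bounded and split into $O(1)$ subsequences of independent terms. Hoeffding's inequality on a $1/i$-net of queries, whose dimension is fixed, gives $\mathbb EE_i(\mathbf X)\le C\epsilon_i$.

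Moreover, $E_i(\mathbf X)$ is $Ci^{-1/2}$-Lipschitz in the embeddings and $C$-Lipschitz in $\mathbf X$. For a large constant $C'$, it thus exceeds $C'\epsilon_i$ with probability at most $(i+1)^{-3md}$. A union bound over a $1/i$-net of $T$, of size at most $(i+1)^{2md}$, and then over $i\ge1$, completes the induction. ∎

## B A Small Random Layer Makes a Model Contextual

*Proof of Proposition 3.4.* Whp $\|\mathbf A\|,\|\mathbf B\|\le4$. The new hidden state is then an $O(1)$-Lipschitz function of the old one, at distance $O(\alpha)$ from it. So the new model is local, and the claim on capacity follows from Lemma 3.2(c). It remains to prove (1).

**Step 1: Second Differences of $F$.** For a small constant $c_0$, whp every set of $\lceil5d'/4\rceil$ rows of $\mathbf A$ has smallest singular value at least $c_0$. Indeed, a fixed set of rows maps a fixed unit vector to norm at most $5c_0$ with probability at most $(Cc_0)^{5d'/4}$. We take a union bound over $2^{4d'}$ sets and a net of size $(3/c_0)^{d'}$.

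Let $\mathbf u,\mathbf w,\Delta$ have norm at most $2$, with $\|\mathbf w\|^2\ge c_1$. Fewer than $\lceil5d'/4\rceil$ coordinates of $\sqrt{d'}\mathbf A\mathbf w$ are below $c_0\|\mathbf w\|/2$ in absolute value. At most $d'$ coordinates exceed $14$ in absolute value in one of $\sqrt{d'}\mathbf A\mathbf u$, $\sqrt{d'}\mathbf A\mathbf w$ and $\sqrt{d'}\mathbf A\Delta$. At least $\lceil5d'/4\rceil$ coordinates remain. The second derivative of softplus is bounded below on $[-42,42]$. Summing over the remaining coordinates gives a constant $c_2>0$ with
$$\|F(\mathbf u+\mathbf w+\Delta)-F(\mathbf u+\mathbf w)-F(\mathbf u+\Delta)+F(\mathbf u)\|\ge c_2\|\Delta\|.\tag{11}$$

Fix $r\ne0$ and $\mathbf X,\mathbf X'$. Put $\delta=\|\Delta_0\|_2$ and $s=\|\Delta_r-\Delta_0\|_2$. Write $\tilde\phi=\phi_r-\phi_0$ and $\tilde F=F(\phi_r)-F(\phi_0)$. By concentration, $\|\tilde\phi(\mathbf X)\|^2\ge c_1$ with probability $1-o(1)$. Apply (11) with $\mathbf u=\phi_0(\mathbf X)$, $\mathbf w=\tilde\phi(\mathbf X)$ and $\Delta=\Delta_0$. Since $F$ is $4$-Lipschitz,
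$$\|\tilde F(\mathbf X')-\tilde F(\mathbf X)\|_2\ge c_2\delta-4s-o(1).\tag{12}$$

**Step 2: Normalization.** Let $\lambda$ and $\lambda'$ be the means of $1/\|\phi_0+\alpha\mathbf BF(\phi_0)\|$ at $\mathbf X$ and $\mathbf X'$. These variables have variance $O(1/d)$. Since $\phi_0$ is a unit vector, $\lambda,\lambda'\in[\frac12,2]$ and $|\lambda-\lambda'|\le C\alpha\delta$. The new value of $s$ is therefore $\|\mathbf U+\alpha\mathbf B\mathbf Y\|_2+o(1)$, where
$$\mathbf U=\lambda'\tilde\phi(\mathbf X')-\lambda\tilde\phi(\mathbf X),\qquad\mathbf Y=\lambda'\tilde F(\mathbf X')-\lambda\tilde F(\mathbf X).$$

**Step 3: Orthogonality.** Treat $\lambda,\lambda'$ as free parameters. The vector $\mathbf Y$ is centered and $O(1)$-Lipschitz in the embeddings, so its covariance has operator norm $O(1/d)$. Hence $\|\mathbf U+\alpha\mathbf B\mathbf Y\|_2$ is $O(d^{-1/2})$-Lipschitz in $\mathbf B$ for the Frobenius norm. Over $\mathbf B$, deviations of constant size have probability $e^{-\Omega(d^2)}$.

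Only $|r|\le R$ needs to be considered. Take a union bound over a net of $(\mathbf X,\mathbf X',\lambda,\lambda')$ of size $e^{O(D)}$. Whp, uniformly,
$$\|\mathbf U+\alpha\mathbf B\mathbf Y\|_2^2=\|\mathbf U\|_2^2+\alpha^2\|\mathbf Y\|_2^2+o(1).$$

**Step 4: Conclusion.** We have $\|\mathbf U\|_2\ge s/2-C\alpha\delta$. By (12), $\|\mathbf Y\|_2\ge(c_2\delta-4s)/2-C\alpha\delta-o(1)$. Take $\alpha$ small. If $s\ge c_2\delta/8$, the first bound is $\Omega(\delta)$. Otherwise the second is $\Omega(\delta)-o(1)$. So the new $s$ is at least $\Omega(\alpha\delta)-o(1)$, while the new $\delta$ is $O(\delta)$. This is (1). ∎

## C The Capacity of Random Transformers

### C.1 The Ground State Formula

**Lemma C.1.** *Let $\xi(s)=\sum_{j\ge0}c_js^j$ with $c_j\ge0$ and $\xi'(1)<\infty$. Let $G$ be the centered Gaussian process on the unit sphere of $\mathbb R^k$ with covariance $\xi(\langle\mathbf x,\mathbf x'\rangle)$. Then $k^{-1/2}\,\mathbb E\max G\to\mathcal P(\xi)$ as $k\to\infty$.*

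*Proof.* Suppose first that $\xi$ is a polynomial with $c_0=c_1=0$, and let $h\ge0$. Theorem 1 of Chen and Sen (2017) states that
$$k^{-1/2}\,\mathbb E\max_{\mathbf x}\big(G(\mathbf x)+h\sqrt k\,x_1\big)\to\inf_u\frac12\Big(h^2u(0)+\int_0^1\big(\xi''u+1/u\big)\Big).$$
In their notation, $u(q)=L-\int_0^q\alpha$.

A constant term does not change the expected maximum. A linear term adds $\sqrt{c_1}\langle\mathbf g,\mathbf x\rangle$, with $\mathbb E|\|\mathbf g\|-\sqrt k|=O(1)$. By rotation invariance, it acts as the field $h=\sqrt{c_1}$. This proves the lemma for polynomials.

In general, truncate $\xi$ at degree $J$ to get $\xi_{\le J}$, and let $\epsilon_J=\sum_{j>J}jc_j$, which tends to zero. By Sudakov–Fernique, the tail has expected maximum at most $\sqrt{k\epsilon_J}$. It remains to show that $\mathcal P(\xi_{\le J})\to\mathcal P(\xi)$. Adding the tail increases the functional by between $0$ and $u(0)\epsilon_J/2$. By concavity, $u(s)\ge(1-s)u(0)$, so the truncated functional is at least $u(0)(\xi_{\le J}(1)-c_0)/2$. Thus $u(0)$ stays bounded along near-minimizers, and the claim follows. ∎

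### C.2 Proof of Theorem 5.1

**Step 1: Pointwise Limit.** Run the model on two unit prompts with inner product $q$, and on a common finite stretch of tokens. The Gram matrix of the input vectors converges in probability.

Suppose that the Gram matrix of the states entering a sublayer converges. Given these states, the blocks are i.i.d. Gaussian, with covariance determined by that matrix. By the law of large numbers, the products $\langle\mathbf o_i,\mathbf o_j'\rangle/d$ converge to Gaussian integrals. The independent matrix $\mathbf B$ asymptotically preserves these products. It also makes the updates asymptotically orthogonal to the previous states.

So every sublayer adds a positive semidefinite term to the limiting Gram matrix. The limiting norm of the final state depends on neither the position nor the prompt. Hence $\langle\phi_r(\mathbf x),\phi_0(\mathbf x')\rangle$ converges in probability to a deterministic value $\xi_r(q)$. Put $\xi=\xi_0$.

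**Step 2: Uniform Limit.** Clip the singular values of all weights at a large constant $\Lambda_0$. Whp this changes nothing. Clipping commutes with rotations and is $1$-Lipschitz for the Frobenius norm.

By (10), $K_r(\mathbf x,\mathbf x')$ is then $O(1)$-Lipschitz in the weights. It deviates from its mean by a fixed $\eta$ with probability $e^{-\Omega(d)}$. That mean depends only on $q$, by rotation invariance. It converges to $\xi_r(q)$, uniformly by equicontinuity. The kernels with $|r|\ge R$ coincide, and $D=o(d)$. A union bound over a net shows that $K_r=\xi_r+o(1)$ uniformly, whp.

**Step 3: The Model Is Contextual.** Let $\zeta_r=\xi-\xi_r$ for $r\ne0$. This is the limit of $\frac12\langle\phi_r(\mathbf x)-\phi_0(\mathbf x),\phi_r(\mathbf x')-\phi_0(\mathbf x')\rangle$. So $\xi$ and $\zeta_r$ are continuous and positive semidefinite on spheres of every dimension. By Schoenberg (1942), both are power series with nonnegative coefficients. The Lipschitz bound gives $1-\xi(q)\le\Lambda^2(1-q)$, so $\xi'(1)<\infty$. Also,
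$$\|\Delta_r-\Delta_0\|_2^2=4\big(\zeta_r(1)-\zeta_r(q)\big)+o(1).$$

We claim that $\zeta_r(1)>\zeta_r(-1)$. By Step 1, it suffices to show that the first sublayer contributes a positive amount when $\mathbf x'=-\mathbf x$. Its contribution is proportional to
$$\mathbb E\,\|\mathbf o_r(\mathbf x)-\mathbf o_0(\mathbf x)-\mathbf o_r(-\mathbf x)+\mathbf o_0(-\mathbf x)\|^2$$
for a single head. Here the blocks of the soft token and of the ordinary tokens are independent nondegenerate Gaussians. By continuity, it suffices to find one configuration where the integrand is nonzero.

Give the soft token a nonzero value. At one of the two positions, choose a query and a key with nonzero score $\sigma$ between them. Set everything else to zero. The soft token receives weight $1/(\ell+e^\sigma)$ at that position and $1/(\ell+1)$ at the other. This proves the claim.

Thus $\zeta_r$ has a positive coefficient of some odd degree $j$. Since $1-q^j\ge(1-q)/2$ on $[-1,1]$, we get $\zeta_r(1)-\zeta_r(q)=\Omega(1-q)$. This proves (1), and it shows that $\xi$ is nonconstant. Since $\zeta_r\ge0$ on $[0,1]$, condition (2) holds on the hemisphere $\langle\mathbf x,\mathbf x_0\rangle\ge0$, where $\mathbf x_0$ is the reference prompt.

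**Step 4: The Capacity.** The slice $\langle\mathbf x,\mathbf x_0\rangle=q$ is a sphere in dimension $D-1$, with limiting kernel $\xi^{(q)}$. By Lemmas 3.2(c) and C.1, its width is $(\mathcal P(\xi^{(q)})+o(1))\sqrt D$. Finitely many slices are $\delta$-dense, so Lemma 3.2 and concentration give
$$\frac{W_\rho}{\sqrt D}\to\sup_{|q|\le1}\frac{\mathcal P(\xi^{(q)})}{1-\rho\,\xi(q)} .$$
For $q\ge0$ we have $\xi^{(-q)}=\xi^{(q)}$ and $\xi(-q)\le\xi(q)$. Hence the sphere and the hemisphere both have capacity $(\Gamma(\rho)+o(1))D$. Apply Theorem 4.2(a) to the sphere and Theorem 4.2(b) to the hemisphere. Lemma C.1, applied to the whole sphere, gives $\Gamma(0)=\mathcal P(\xi)^2/2$.

**Step 5: Predictable Text.** For any admissible series $\chi$, constant functions $u$ give $\mathcal P(\chi)^2\le\chi'(1)$. Dropping the term $\chi''u$ and using $u\le u(0)$ gives $\mathcal P(\chi)^2\ge\chi'(0)$. Therefore
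$$(1-q^2)\,\xi'(q^2)\le\mathcal P(\xi^{(q)})^2\le(1-q^2)\,\xi'(1).$$
With $y=1-\xi(q)$, both sides are asymptotic to $2y$ as $q\to1$. Values of $q$ bounded away from $1$ contribute $o(1)$ to $\Gamma(\rho)$ as $\rho\to1$. Hence
$$\lim_{\rho\to1}\Gamma(\rho)=\lim_{\rho\to1}\ \max_{y\ge0}\frac{(1-\rho^2)\,y}{(1-\rho+\rho y)^2}=\lim_{\rho\to1}\frac{1+\rho}{4\rho}=\frac12 .\qquad∎$$
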